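# Markdown Pricing Under Unknown and Arbitrarily Changing Demand

Claude

*Autonomous unpublished manuscript*

A seller prices one product for $T$ rounds, observes only her own sales, and may never raise the price. Known regret bounds for this problem assume that the demand curve stays fixed. We let the curve change in every round, with no budget on the changes, and we measure regret against a clairvoyant who charges the optimal price in each round.

Suppose that the revenue curves are Lipschitz and concave (or, more generally, unimodal with no plateau) and that the optimal price never rises. We show that a markdown policy can match the clairvoyant's average revenue, and that the minimax regret is $T/(\log T)^{1/2}$ up to a power of $\log\log T$. If instead a fixed unimodal curve is multiplied by an arbitrary unobserved seasonal factor in $[1/2,1]$, the minimax regret is $T/(\log T)^{3/2}$, again up to a power of $\log\log T$. With markups allowed, these two problems have regret $\tilde O(T^{3/4})$ and $\tilde O(T^{2/3})$. Thus the markdown constraint, which costs a polynomial factor under fixed demand, lengthens the horizon needed for learning exponentially.

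*Key words:* markdown pricing; non-stationary demand; multi-armed bandits; dynamic regret

## 1. Introduction

Retailers lower prices far more readily than they raise them, and they often do so before knowing how demand responds. Jia, Li and Ravi (2021) and, independently, Chen (2021) determined what this restriction costs a seller who has to learn. For a fixed Lipschitz unimodal revenue curve, the minimax regret is $\tilde\Theta(T^{3/4})$ with markdowns alone and $\tilde\Theta(T^{2/3})$ without the restriction.

Markdowns, however, are used mainly on goods whose demand moves. Traffic rises and falls through the season, and willingness to pay erodes. This creates a difficulty that the fixed-demand model hides. The price is a monotone function of time, so the effect of price is confounded with the effect of time. When revenue drops after a markdown, either the price or the season may be responsible. An unconstrained seller settles the matter by alternating at random between two prices. A markdown seller passes from one price to the next exactly once.

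This paper therefore asks: **Can a seller who never raises the price still learn when demand changes arbitrarily, and how large is the separation from ordinary pricing in that case?** We show that she can, and we determine the optimal regret up to powers of $\log\log T$.

### 1.1. Our Contributions

1. **Tracking a Falling Optimal Price.** We give a markdown policy with regret $O(T(\log\log T)^{3/2}/\sqrt{\log T})$ against the per-round optimum (Theorem 1). Both the level and the shape of demand may change in every round, provided that the optimal prices themselves form a markdown sequence. For concave curves this proviso can be dropped if the benchmark is the myopic clairvoyant who obeys the markdown constraint.

2. **Arbitrary Seasonality.** For the unimodal curves of Jia et al. (2021) multiplied by an arbitrary seasonal factor, a second policy has regret $O(T(\log\log T)^{3}/(\log T)^{3/2})$ (Theorem 2). It compares the *maxima* of observed revenue over time intervals, where the first policy compares averages.

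3. **Matching Lower Bounds.** The exponents $1/2$ and $3/2$ are optimal (Theorem 3). Every deterministic policy has linear regret (Proposition 1).

4. **Penalized Markups.** As a by-product, if each markup costs $T^c$, the minimax regret under seasonality is $\tilde\Theta(T^{(2+c)/3})$ (Theorem 4). Under fixed demand, Jia et al. showed that the exponent is the median of $2/3$, $c$ and $3/4$.

Both markdown policies rest on one device. A single markdown, made at a suitably random time, acts as $\Theta(\log T)$ randomized experiments, one at each time scale. A bounded sequence cannot fluctuate strongly at all of these scales.

Section 2 gives the model, policies and results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats markup penalties, and Section 6 concludes.

### 1.2. Previous Work

**Markdown Pricing:** Jia et al. (2021) and Chen (2021) are our starting point. Jia, Li and Ravi (2024) treat parametric families. Salem, Gupta and Kamble (2021) obtain $\tilde O(\sqrt T)$ regret with monotone actions under smoothness and curvature conditions. All of these assume a fixed reward function. Time-varying demand is standard in the markdown literature on *known* demand (Bitran and Mondschein 1997, Smith and Achabal 1998).

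**Non-stationary Learning:** Besbes, Gur and Zeevi (2015), Keskin and Zeevi (2017), and recently Jiang and Zhao (2026) and Yang et al. (2026) learn under a budget on the total change. Auer et al. (2002) allow arbitrary rewards. In all of this work the action may move in both directions.

**Learning at a Random Time Scale:** Randomizing the start of a one-time intervention is an old idea (Edgington 1975). Drucker (2013), Feige, Koren and Tennenholtz (2017), and Qiao and Valiant (2019) show that every bounded sequence is nearly stable at a random scale. This yields predictions with error $(\log T)^{-1/2}$. We borrow their martingale viewpoint, but we combine randomized comparisons from all scales. This lets us detect price effects of order roughly $(\log T)^{-1}$ with averages and $(\log T)^{-3/2}$ with maxima.

Our lower bounds use the multi-scale random walk of Dekel et al. (2014), and Lemma 5 adapts their information calculation. Feige et al. used this construction to prove an $\Omega(T/\log^{3/2}T)$ bound for a different problem, for which their general upper bound is about $T/\log^{1/4}T$. Theorem 3(b) follows their approach.

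## 2. Model

Inventory is unlimited and $T$ is known. In round $t$ the seller posts a price $p_t\in[0,1]$. She observes a demand $d_t\in[0,1]$, drawn independently with mean $D_t(p_t)$, and earns $r_t=p_td_t$. An *instance* specifies the demand distribution for every round and price. It is unknown and is fixed before the first round. Policies may randomize.

We work with the *discount* $x=1-p$ and the reward functions $f_t(x)=(1-x)D_t(1-x)$. A *markdown policy* satisfies $x_1\le x_2\le\dots\le x_T$.

**Definition 1 (Regret).** The regret of a policy $\mathcal A$ on an instance is
$$\sum_{t=1}^T\max_x f_t(x)-\mathbb E\sum_{t=1}^T f_t(x_t).$$
Its supremum over a family $\mathcal F$ of instances is $\mathrm{Reg}(\mathcal A,\mathcal F)$.

Throughout, $T$ exceeds a sufficiently large absolute constant. For a sequence $(b_t)$ and an interval of rounds $I$, we write $b(I)$ for the average of $b_t$ over $I$.

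### 2.1. Assumptions on the Reward Functions

As in Jia et al. (2021), each $f_t$ is Lipschitz and unimodal. We take the Lipschitz constant to be $1$. A constant $L>1$ is handled by dividing rewards by $L$, which multiplies our upper bounds by $L$. Unimodality means that $f_t$ is non-decreasing on $[0,x_t^*]$ and non-increasing on $[x_t^*,1]$ for some *peak* $x_t^*$. We study two families.

1. **Falling optimal price, $\mathcal F_\kappa$ ($\kappa\ge1$).** The peaks can be chosen with $x_1^*\le\dots\le x_T^*$, and there is no plateau before the peak:
$$f_t(x')-f_t(x)\ \ge\ \frac{x'-x}{\kappa}\,\big(f_t(x_t^*)-f_t(x')\big)\qquad\text{for } x<x'\le x_t^*.\tag{1}$$
Nothing else links one round to another.

2. **Seasonal demand, $\mathcal S$.** Here $f_t=a_tf$, where $f$ is a $1$-Lipschitz unimodal reward function and $a_1,\dots,a_T\in[1/2,1]$ are arbitrary and unobserved. Plateaus are allowed.

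Concave functions satisfy (1) with $\kappa=1$. If $D_t$ is log-concave with $D_t(1)\ge1/\kappa$, then (1) follows by applying the concave case to $\log f_t$ and using $1/\kappa\le f_t\le1$ on $[0,x_t^*]$. So linear, exponential and logit demand are covered, with parameters that may change in every round.

Several features of this setup cannot be dropped.

**Proposition 1.**

*(i) Every deterministic markdown policy has regret $\Omega(T)$ on $\mathcal F_1\cap\mathcal S$.*

*(ii) Without condition (1), every markdown policy has worst-case regret $\Omega(T)$, even if the peak never moves.*

*(iii) If the optimal price may rise, every markdown policy loses $\Omega(T)$ against the best fixed price on some sequence of concave functions.*

### 2.2. Our Policies

Both policies time their markdowns as follows.

**Definition 2 (Zoom).** Let $W$ be an interval of rounds whose length is divisible by $4^m$. A *zoom* of depth $m$ is the random chain $W=I_0\supset I_1\supset\dots\supset I_m$ built as follows. Split $I_{j-1}$ into consecutive equal quarters $Q_j^1,\dots,Q_j^4$, draw $q_j$ uniformly from $\{1,2,3,4\}$, and set $I_j=Q_j^{q_j}$. Put
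$$\eta_j=\mathbf 1[q_j=2]-\mathbf 1[q_j=4].$$

Suppose that, within $W$, the seller uses discount $x$ before $I_m$ and $x'$ after $I_m$. Consider a level with $\eta_j\ne0$. The quarter $Q_j^1$ is played at $x$. The quarter $Q_j^3$ is played at $x'$ if $\eta_j=1$, and at $x$ if $\eta_j=-1$. So a fair coin assigns the price of $Q_j^3$, and $Q_j^1$ serves as its baseline.

**Falling Optimal Price.** The first policy repeatedly makes a tiny markdown, called a *probe*, and follows it with a larger markdown only if the probe demonstrably raised revenue. Probes cannot be undone, so they become rarer as time passes without a success. Their sizes are random, which lets the occasional large probe detect a gentle slope.

> **Algorithm 1: Backoff Probing (BP).**
>
> Parameters: $m=\lfloor\frac12\log_4T\rfloor$, $\ \ell=\log m$, $\ \delta=300\ell/m$, $\ \varepsilon=\ell\sqrt\delta$.
>
> Start with $x=0$ and $\tau=0$, and repeat:
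>
> 1. Let $w$ be the least multiple of $4^m$ with $w\ge\varepsilon(\varepsilon T+\tau)$. If $x>1-\varepsilon$ or fewer than $w$ rounds remain, keep $x$ until the end.
> 2. Let $W$ be the next $w$ rounds. Draw a zoom of $W$ of depth $m$. Independently draw $\Theta$ uniformly from $[\varepsilon,4+\varepsilon]$, and set $s=2\delta/\Theta$.
> 3. Play $x$ before $I_m$, and $x+s$ in the rest of $W$.
> 4. Compute $\hat\Delta=\frac4m\sum_{j=1}^m\eta_j\big(r(Q_j^3)-r(Q_j^1)\big)$.
> 5. If $\hat\Delta>\delta$ (a *success*), set $x\leftarrow x+\varepsilon$ and $\tau\leftarrow0$. Otherwise set $x\leftarrow x+s$ and $\tau\leftarrow\tau+w$.

Since $s\le2\varepsilon/\ell^2\le\varepsilon$, this is a markdown policy. It does not need to know $\kappa$.

**Seasonal Demand.** With plateaus, the seller must keep descending until she sees revenue fall. The second policy tests for a fall across every dyadic interval of discounts, nesting the tests in time. Divide the horizon into *blocks* of $B=\lceil T^{1/3}\rceil$ rounds. For a union of blocks $I$, let $\hat U(I)$ be the largest average reward of a block in $I$.

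> **Algorithm 2: Nested Descent (ND).**
>
> Parameters: $h=\lceil2\log_2\log T\rceil$, $\ K=2^h$, $\ m=\lfloor\log_4T/(2h+2)\rfloor$, $\ \rho=8/m$, $\ \lambda=9\rho\sqrt{mh}$. Let $\chi$ denote clipping to $[-2\rho,2\rho]$.
>
> Call $\mathrm{Descend}(W,0,1)$, where $W$ is the first $B(2\cdot4^m)^{h+1}$ rounds. Afterwards keep the last discount.
>
> $\mathrm{Descend}(W,x,x')$:
>
> 1. Draw a zoom of $W$ of depth $m$, and play $x$ before $I_m$.
> 2. If $x'-x=1/K$, play $x'$ in $I_m$. Otherwise let $\bar x=(x+x')/2$. Call Descend on the first half of $I_m$ with $(x,\bar x)$, and then on the second half with $(\bar x,x')$.
> 3. Play $x'$ in the rest of $W$.
> 4. Compute $S=\sum_{j=1}^m\eta_j\,\chi\big(\hat U(Q_j^1)-\hat U(Q_j^3)\big)$. If $S>\lambda$, *halt* all calls and keep $x'$ until the end.

A call with $x'-x=2^i/K$ has a window of $B(2\cdot4^m)^{i+1}$ rounds, so every interval used is a union of blocks.

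### 2.3. Our Results

**Theorem 1 (Upper Bound, Falling Optimal Price).**

*(a) For every $\kappa\ge1$,*
$$\mathrm{Reg}(\mathrm{BP},\mathcal F_\kappa)=O\!\left(\kappa\,\frac{T(\log\log T)^{3/2}}{(\log T)^{1/2}}\right).$$

*(b) Let $f_1,\dots,f_T$ be any concave $1$-Lipschitz reward functions, and let $u_t=\max_{i\le t}x_i^*$. Then BP satisfies*
$$\sum_tf_t(u_t)-\mathbb E\sum_tf_t(x_t)=O\!\left(\frac{T(\log\log T)^{3/2}}{(\log T)^{1/2}}\right).$$

The path $(u_t)$ is that of a seller who is told $f_t$ before each round and takes the best price still available under the markdown constraint.

**Theorem 2 (Upper Bound, Seasonal Demand).**
$$\mathrm{Reg}(\mathrm{ND},\mathcal S)=O\!\left(\frac{T(\log\log T)^{3}}{(\log T)^{3/2}}\right).$$

**Theorem 3 (Lower Bounds).** *Every markdown policy $\mathcal A$ satisfies*

*(a) $\mathrm{Reg}(\mathcal A,\mathcal F_1)=\Omega\big(T/(\log T)^{1/2}\big)$, even for concave functions whose peak never moves;*

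*(b) $\mathrm{Reg}(\mathcal A,\mathcal S)=\Omega\big(T/(\log T)^{3/2}\big)$.*

*The hard instances have Bernoulli demands whose means are non-increasing in the price.*

For comparison, consider ordinary pricing. With $K$ arms, Exp3.S has expected regret $O(\sqrt{JKT\log(KT)})$ against every arm sequence with at most $J$ constant pieces (Auer et al. 2002). Run it on a grid of $K$ prices, which loses a further $O(T/K)$. For $\mathcal S$ take $J=1$ and $K\approx T^{1/3}$. For $\mathcal F_\kappa$ the rounded peaks are monotone, so take $J=K\approx T^{1/4}$. Table 1 shows the resulting separation.

| Demand | Markups allowed | Markdowns only |
|---|---|---|
| Fixed (Jia et al. 2021, Chen 2021) | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{3/4})$ |
| Seasonal, $\mathcal S$ | $\tilde O(T^{2/3})$ | $T/(\log T)^{3/2+o(1)}$ (this work) |
| Falling optimal price, $\mathcal F_\kappa$ | $\tilde O(T^{3/4})$ | $T/(\log T)^{1/2+o(1)}$ (this work) |

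*Table 1. Minimax regret. On $\mathcal F_\kappa$, average regret $\alpha$ takes a horizon of $\tilde O(\alpha^{-4})$ with markups and $\exp(\alpha^{-2+o(1)})$ without them.*

## 3. Proof of Upper Bounds

Let $\gamma=T^{-1/7}$. Let $\mathcal C$ be the event that, on every interval of at least $T^{1/3}$ rounds, the average of $r_t-f_t(x_t)$ is at most $\gamma$ in absolute value. Azuma's inequality and a union bound give $\mathbb P(\mathcal C^c)\le2T^2\exp(-T^{1/21}/2)\le1/T$ for any policy.

### 3.1. Falling Optimal Price: Proof of Theorem 1

We prove both parts together. In part (a) we have $u_t=x_t^*$, and in part (b) we set $\kappa=1$.

For a zoom of $W$ and a fixed sequence $(b_t)_{t\in W}$, define
$$\mathrm{Osc}(b)=\sum_{j=1}^m\eta_j\big(b(Q_j^3)-b(Q_j^1)\big),\qquad \mathrm{Loc}(b)=\frac4m\sum_{j=1}^m\mathbf 1[q_j=2]\,b(Q_j^3).$$
The first quantity will capture the effect of time on $\hat\Delta$, and the second the effect of price. Although $\mathrm{Osc}$ has $m$ terms, it is of constant size for every bounded sequence.

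**Lemma 1.**

*(a) If all $b_t\in[0,1]$, then $\mathbb P(|\mathrm{Osc}(b)|>1+16z)\le2e^{-z}$ for all $z>0$.*

*(b) If all $b_t\in[-1,1]$, then $|\mathbb E\,\mathrm{Loc}(b)-b(W)|\le2/\sqrt m$.*

*Proof.* Let $\mathbb E_j$ denote expectation given $q_1,\dots,q_{j-1}$. The averages $M_j=b(I_j)$ form a martingale with conditional variances
$$v_j=\tfrac14\sum_{q=1}^4\big(b(Q_j^q)-M_{j-1}\big)^2=\mathbb E_j[M_j^2-M_{j-1}^2].$$

(a) Let $Z_j$ be the $j$-th term of $\mathrm{Osc}(b)$. Then $\mathbb E_jZ_j=0$ and
$$\mathbb E_jZ_j^2=\tfrac12\big(b(Q_j^3)-b(Q_j^1)\big)^2\le4v_j.$$
Put $Y_j=Z_j-(M_j^2-M_{j-1}^2)$, so that $|Y_j|\le2$ and $\mathbb E_jY_j=-v_j$. Since $|M_j^2-M_{j-1}^2|\le2|M_j-M_{j-1}|$, we also have $\mathbb E_jY_j^2\le16v_j$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E_je^{Y_j/16}\le1-\frac{v_j}{16}+\frac{16v_j}{256}=1.$$
Moreover $\sum_jY_j\ge\mathrm{Osc}(b)-1$. Markov's inequality now bounds the upper tail by $e^{-z}$. Replacing $Z_j$ by $-Z_j$ bounds the lower tail.

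(b) We have $\mathbb E\,\mathrm{Loc}(b)=\frac1m\sum_j\mathbb E\,b(Q_j^3)$ and $\mathbb EM_{j-1}=b(W)$. Also $|b(Q_j^3)-M_{j-1}|\le2\sqrt{v_j}$ and $\sum_j\mathbb Ev_j\le1$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**The Good Event.** Divide the run into *phases*, starting a new phase after each success. The parameters satisfy $2/\sqrt m\le\varepsilon=o(1)$, and every window satisfies
$$w\le2\varepsilon(\varepsilon T+\tau)\le4\varepsilon T,\qquad w/4^m\ge T^{1/3}.\tag{2}$$

There are at most $1/\varepsilon$ successes. Each failed probe multiplies $\varepsilon T+\tau$ by at least $1+\varepsilon$, and this quantity stays in $[\varepsilon T,2T]$. So a phase has at most
$$1+\frac{\log(2/\varepsilon)}{\log(1+\varepsilon)}\le\frac{\ell}{\varepsilon}$$
probes, and the whole run has at most $2\ell/\varepsilon^2\le m$ probes.

For a probe from $x$ to $x+s$, write $b_t=f_t(x)$ and $\Delta_t=f_t(x+s)-f_t(x)$. Let $\mathcal G$ be the event that

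- $\mathcal C$ holds;
- every probe has $|\mathrm{Osc}(b)|\le1+64\ell$; and
- in every phase the probe sizes $s$ sum to at most $2\varepsilon$.

**Lemma 2.** *We have $\mathbb P(\mathcal G^c)\le\varepsilon$. On $\mathcal G$, every probe satisfies $|\hat\Delta-\mathrm{Loc}(\Delta)|\le\delta$, and every round satisfies $x_t\le u_t+3\varepsilon$.*

*Proof.* Apply Lemma 1(a) with $z=4\ell$, conditionally on the history before each probe. The second condition then fails with probability at most $2m^{-3}$.

Probe sizes are i.i.d., are at most $2\varepsilon/\ell^2$, and have mean $\frac\delta2\log(1+4/\varepsilon)\le\delta\ell$. Regard the $\lfloor\ell/\varepsilon\rfloor$ sizes available to a phase as drawn in advance. Their sum has mean at most $\varepsilon$. By the Chernoff bound, it exceeds $2\varepsilon$ with probability at most $e^{-\ell^2/6}$. Hence
$$\mathbb P(\mathcal G^c)\le\frac1T+\frac2{m^3}+\frac2\varepsilon e^{-\ell^2/6}\le\varepsilon.$$

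On $\mathcal C$, the discussion after Definition 2 gives
$$\Big|\hat\Delta-\mathrm{Loc}(\Delta)-\frac4m\mathrm{Osc}(b)\Big|\le8\gamma.$$
So on $\mathcal G$ the error is at most $4(1+64\ell)/m+8\gamma\le\delta$.

Consequently, a success from discount $x$ implies $\mathrm{Loc}(\Delta)>0$. Then $\Delta_t>0$ for some $t\in W$, and unimodality gives $x_t^*>x$. From that round on, $u$ exceeds $x$. Thus every phase starts at a discount that is at most $u_t+\varepsilon$ for all of its rounds $t$. Within the phase, the discount grows by at most $2\varepsilon$. $\square$

So the policy does not overshoot by much. To show that it also does not lag, we relate the loss in a window to the slope that a probe would see.

**Lemma 3.** *Fix a window $W$ and a discount $x\le1-\varepsilon$. Let $y=x+\varepsilon$, and let $\omega$ be the increase of $u_t$ from the first to the last round of $W$. There are numbers $g_t\in[-1,1]$, $t\in W$, such that $f_t(x+s)-f_t(x)\ge sg_t$ for all $s\in(0,\varepsilon]$, and*
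$$\sum_{t\in W}\big(f_t(u_t)-f_t(y)\big)\le\kappa|W|\,g(W)^++|W|\,\omega+\sum_{t\in W}(y-u_t)^+.$$

*Proof.* Let $u$ be the value of $u_t$ in the first round of $W$.

Consider part (a) of the theorem. If $u\ge y$, take $g_t=(f_t(u_t)-f_t(y))/\kappa$. The slope bound follows from (1) and $f_t(x+s)\le f_t(y)$, and the displayed inequality is immediate. If $u<y$, take $g_t=-1$ and use $f_t(u_t)-f_t(y)\le|u_t-y|\le\omega+(y-u_t)^+$.

In part (b), let $g_t$ be the left derivative of $f_t$ at $y$. Concavity gives the slope bound, and also
$$f_t(u_t)-f_t(y)\le g_t(u_t-y)\le g_t(u-y)^++\omega+(y-u_t)^+.$$
Sum over $W$ and use $0\le(u-y)^+\le1$. $\square$

**Completing the Proof.** Let $W_1,W_2,\dots$ be the probe windows. In each of them $y-\varepsilon\le x_t\le y$. By (2), the terms $|W|\omega$ sum to at most $4\varepsilon T$. After probing ends, either at most $4\varepsilon T$ rounds remain, or $x_t>1-\varepsilon$ and each round loses at most $\varepsilon+(x_t-u_t)^+$. Lemma 3 therefore gives
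$$\sum_t\big(f_t(u_t)-f_t(x_t)\big)\le\kappa\sum_k|W_k|\,g(W_k)^++\sum_t(x_t-u_t)^++10\varepsilon T.\tag{3}$$
By Lemma 2, the second sum on the right has expectation at most $4\varepsilon T$.

It remains to bound the first sum. The history $\mathcal H_k$ before probe $k$ determines $W_k$ and its numbers $g_t$. Let $E_k$ be the event that $\mathrm{Loc}(g)>\Theta$ in this probe. Since $\Theta$ is independent of the zoom and $\mathrm{Loc}(g)\le4$, Lemma 1(b) gives
$$\mathbb P(E_k\mid\mathcal H_k)=\tfrac14\,\mathbb E\big[(\mathrm{Loc}(g)-\varepsilon)^+\mid\mathcal H_k\big]\ge\tfrac14\big(g(W_k)-2\varepsilon\big).$$
Hence
$$\mathbb E\sum_k|W_k|\,g(W_k)^+\le2\varepsilon T+4\,\mathbb E\sum_k|W_k|\,\mathbf 1[E_k].\tag{4}$$

On $\mathcal G\cap E_k$ we have $\mathrm{Loc}(\Delta)\ge s\,\mathrm{Loc}(g)>2\delta$, so probe $k$ is a success. There are at most $1/\varepsilon$ successes. Their values of $\tau$ count rounds of distinct phases, so these values sum to at most $T$. By (2), the successful windows have total length at most $4\varepsilon T$.

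The last expectation in (4) is therefore at most $4\varepsilon T+T\,\mathbb P(\mathcal G^c)\le5\varepsilon T$. So (3) has expectation at most $(22\kappa+14)\varepsilon T$. Since $\varepsilon=\sqrt{300}\,\ell^{3/2}/\sqrt m$, Theorem 1 follows. $\square$

### 3.2. Seasonal Demand: Proof of Theorem 2

We now use the parameters of Algorithm 2. For a union of blocks $I$, let $U(I)\in[1/2,1]$ be the largest average of $a_t$ over a block in $I$.

Along a zoom, averages form a martingale, whose typical step can be of order $m^{-1/2}$. The maxima $U(I_j)$ form a *monotone* sequence, whose typical step is $O(1/m)$. This is the source of the better exponent.

**Lemma 4.** *Let $\delta_0=300\rho\sqrt{h/m}$. Consider a call $\mathrm{Descend}(W,x,x')$ and put $d=f(x)-f(x')$. Outside an event of probability at most $3K^{-4}$ over its zoom, the following holds on $\mathcal C$ whenever the call reaches Step 4. It does not halt if $d\le0$, and it halts if $d\ge\delta_0$.*

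*Proof.* Let $\alpha_j=f(x)\big(U(Q_j^1)-U(Q_j^3)\big)$ and
$$X_j=\mathbf 1[q_j=2]\,\chi\big(\alpha_j+d\,U(Q_j^3)\big)-\mathbf 1[q_j=4]\,\chi(\alpha_j).$$
On $\mathcal C$, if a quarter $Q$ is played at a single discount $y$, then $|\hat U(Q)-f(y)U(Q)|\le\gamma$. Since $\chi$ is $1$-Lipschitz,
$$\Big|S-\sum_jX_j\Big|\le2m\gamma\le\rho\sqrt{mh}.$$

Given $q_1,\dots,q_{j-1}$, the mean of $X_j$ is
$$\mu_j=\tfrac14\Big[\chi\big(\alpha_j+d\,U(Q_j^3)\big)-\chi(\alpha_j)\Big].$$
We have $|X_j-\mu_j|\le3\rho$. By Azuma's inequality, $|\sum_j(X_j-\mu_j)|\le8\rho\sqrt{mh}$ except with probability $2e^{-32h/9}\le2K^{-4}$. In that case
$$\Big|S-\sum_j\mu_j\Big|\le\lambda.$$
If $d\le0$, then every $\mu_j\le0$, and the call does not halt.

Now let $d\ge\delta_0$, so that every $\mu_j\ge0$. Call level $j$ *rough* if $|U(Q_j^1)-U(Q_j^3)|>\rho$. This property is determined by $q_1,\dots,q_{j-1}$. Call a rough level a *drop* if the zoom enters whichever of these two quarters has the smaller $U$. A rough level is a drop with conditional probability $1/4$.

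At a drop, $U(I_j)<U(I_{j-1})-\rho$. The sequence $U(I_j)$ is non-increasing and lies in $[1/2,1]$, so there are at most $1/(2\rho)=m/16$ drops. If at least $m/2$ levels are rough, the martingale
$$\sum_j\big(\tfrac14\mathbf 1[j\text{ is rough}]-\mathbf 1[j\text{ is a drop}]\big)$$
therefore ends at $m/16$ or above. By Azuma's inequality, this has probability at most $e^{-m/512}\le K^{-4}$.

Otherwise at least $m/2$ levels have $|\alpha_j|\le\rho$. Since $\delta_0\le2\rho$, each of them has $\mu_j\ge\frac14\min\{d/2,\rho\}\ge\delta_0/8$. Thus $\sum_j\mu_j\ge m\delta_0/16>2\lambda$, and the call halts. $\square$

There are fewer than $2K$ calls, each with a fresh zoom. With probability at least $1-1/K$, the event $\mathcal C$ holds and Lemma 4 applies to every call. Assume this from now on.

Let $X$ be the final discount, let $x^*$ be a peak of $f$, and let $y$ be the least multiple of $1/K$ with $y\ge x^*$. A halting call has $f(x)>f(x')$, which forces $x'>x^*$. If no call halts, then $X=1$. In both cases $X\ge y$.

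If $X>y$, the interval $[y,X-1/K]$ splits into at most $2h$ dyadic intervals. The call for each of them finished without halting before the discount reached $X$. So $f$ falls by less than $\delta_0$ across each of them. Whether or not $X>y$, the Lipschitz condition now gives
$$f(X)\ge f(x^*)-2/K-2h\delta_0.$$

The descent lasts at most $2KB\sqrt T=T^{5/6+o(1)}$ rounds. The regret is therefore at most $T^{5/6+o(1)}+T(3/K+2h\delta_0)$. Since $K\ge\log^2T$ and $h\delta_0=O(h^3/(\log T)^{3/2})$, Theorem 2 follows. $\square$

## 4. Proof of Lower Bounds

Let $n=\lfloor\log_2T\rfloor+1$ and $N=\lfloor T/2\rfloor$. For $t\ge1$, let $\pi(t)=t-2^j$, where $2^j$ is the largest power of two dividing $t$. Following Dekel et al. (2014), define
$$z_0=0,\qquad z_t=z_{\pi(t)}+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1/n).$$

Each $z_t$ is a sum of at most $n$ increments, so its variance is at most $1$. Call $z$ *bounded* if $\max_{t\le T}|z_t|\le2\sqrt n$. This fails with probability at most $2Te^{-2n}\le1/T$. Call $z$ *typical* if it is bounded and $|z_t|\le10$ for at least half of the rounds $t\le N$. By the inequalities of Chebyshev and Markov, $z$ is typical with probability at least $0.95$.

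**Lemma 5 (Key Lemma).** *Let $\varphi:[0,1]\to[-\beta,\beta]$ be monotone with $\varphi(0)=0$. Consider a randomized rule that chooses $x_t$ and then observes $y_t$. Let $\mathbb P_\theta$ be the law of its path $(x_t)$ when $y_t=z_t+\theta\varphi(x_t)$, for $\theta\in\{0,1\}$. Let $\nu$ be its number of markups. Then*
$$d_{\mathrm{TV}}(\mathbb P_0,\mathbb P_1)\le\frac{n\beta}2\sqrt{1+2\,\mathbb E_0\nu}.$$

For markdown policies and $\beta=1/(2n)$, this distance is at most $1/4$.

To turn a pricing policy into such a rule, we specify a function $H(y,x)$. In round $t$ we feed the policy a Bernoulli demand with mean $H(y_t,x_t)/(1-x_t)$, clipped to $[0,1]$ and defined by continuity at $x_t=1$. In each construction below, $\varepsilon$ is a new parameter.

### 4.1. Falling Optimal Price: Proof of Theorem 3(a)

We pass the walk through a function that flattens its extremes. This keeps rewards bounded while preserving typical fluctuations of constant size. Let $\varepsilon=(2n)^{-1/2}$ and
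$$H(y,x)=\frac14+\frac1{40}\Big(\arctan y+\varepsilon y-\frac{\varepsilon^2x^2}2\Big).$$
For bounded $z$, $\theta\in\{0,1\}$ and $t\le N$, define
$$f_t^\theta(x)=\begin{cases}H(z_t+\theta\varepsilon x,\ x),&x\le1/2,\\[2pt] 2(1-x)\,f_t^\theta(1/2),&x>1/2.\end{cases}$$
For $t>N$, let $f_t^0(x)=(1-x)/4$ and $f_t^1=f_N^1$.

We check that these instances are valid. For $t\le N$ and $x\le1/2$, the values lie in $[1/8,3/8]$ and the slopes lie in $[-\varepsilon,\varepsilon]$. The second derivative is non-positive because $|\arctan''|\le1$. For $x>1/2$ the slope is a constant in $[-3/4,-1/4]$. So every $f_t^\theta$ is concave and $1$-Lipschitz. The same bounds show that the mean demand $f_t^\theta(x)/(1-x)$ lies in $[0,1]$ and is non-decreasing in $x$.

For $\theta=0$, every function peaks at $0$. For $\theta=1$, every function peaks at $1/2$, because for $t\le N$ and $x<1/2$,
$$(f_t^1)'(x)\ge\frac{\varepsilon}{40\,\big(1+(z_t+\varepsilon x)^2\big)}.\tag{5}$$

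Let $A=\{x_N\ge\varepsilon\}$, and suppose $z$ is typical.

- If $\theta=0$ and $A$ occurs, each round after $N$ loses at least $\varepsilon/4$.
- If $\theta=1$ and $A$ fails, then by (5) each round $t\le N$ with $|z_t|\le10$ loses $\Omega(\varepsilon)$.

In either case the total loss is $\Omega(\varepsilon T)$.

Apply Lemma 5 with $\varphi(x)=\varepsilon\min\{x,\varepsilon\}$, so that $\beta=\varepsilon^2=1/(2n)$. Given a bounded $z$, the simulated demands have the law of instance $\theta$ as long as $t\le N$ and $x_t<\varepsilon$. These rounds determine $A$. The lemma gives $\mathbb P_0(A)+\mathbb P_1(A^c)\ge3/4$, and restricting to typical $z$ lowers this sum by at most $0.1$. Hence some $\theta$ and some typical $z$ give regret $\Omega(\varepsilon T)=\Omega(T/\sqrt{\log T})$. $\square$

### 4.2. Seasonal Demand: Proof of Theorem 3(b)

For bounded $z$, let $a_t=\frac34\exp\big(z_t/(8\sqrt n)\big)$, which lies in $[1/2,1]$. With $\varepsilon=1/(8n^{3/2})$, define
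$$f^0(x)=\min\big\{1-x,\ \max\{\tfrac18,\ x-\tfrac38\}\big\},\qquad f^1(x)=\min\big\{1-x,\ \tfrac18e^{-\varepsilon x}\big\}.\tag{6}$$
Both functions are unimodal and $1$-Lipschitz, and their mean demands are non-decreasing in $x$. The first equals $1/8$ on $[0,1/2]$ and has maximum $5/16$. The second peaks at $0$.

Let $A=\{x_N\ge1/2\}$. Under $f^0$, the failure of $A$ costs $\Omega(T)$. Under $f^1$, its occurrence costs $\Omega(\varepsilon T)$.

Take $H(y,x)=\frac34e^{y/(8\sqrt n)}f^0(x)$ and $\varphi(x)=-8\sqrt n\,\varepsilon\min\{x,1/2\}$. Then $\beta=1/(2n)$, and $H(z_t+\theta\varphi(x),x)=a_tf^\theta(x)$ for $x<1/2$. As in Section 4.1, some $\theta$ and some bounded $z$ give regret $\Omega(\varepsilon T)=\Omega(T/(\log T)^{3/2})$. $\square$

### 4.3. Proof of the Key Lemma 5

Put $x_0=y_0=0$. Then
$$y_t=y_{\pi(t)}+\xi_t+\theta\big(\varphi(x_t)-\varphi(x_{\pi(t)})\big).$$
The rule's random bits and $y_1,\dots,y_{t-1}$ determine $x_1,\dots,x_t$, and they are independent of $\xi_t$. By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is
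$$\frac n2\,\mathbb E_0\sum_{t\le T}\big(\varphi(x_t)-\varphi(x_{\pi(t)})\big)^2.$$

The sequence $\varphi(x_t)$ stays in an interval of length $\beta$. It consists of $\nu+1$ monotone runs separated by $\nu$ jumps, so its total variation is at most $(1+2\nu)\beta$.

For each $j\in\{0,\dots,n-1\}$, the intervals $(\pi(t),t]$ of length $2^j$ are disjoint. Their terms therefore contribute at most $(1+2\nu)\beta^2$ to the sum. So the divergence is at most $n^2\beta^2(1+2\,\mathbb E_0\nu)/2$, and Pinsker's inequality gives the lemma. $\square$

### 4.4. Proof of Proposition 1

(i) Let demands equal their means. Run the policy on $f_t(x)=(1-x)/4$, and let $(x_t)$ be its path. If $x_N\ge1/4$, its regret is linear. Otherwise consider
$$f_t(x)=a_t\min\{1-x,\ (1+x)/4\},$$
where $a_t=(1-x_t)/(1+x_t)\in[3/5,1]$ for $t\le N$ and $a_t=1$ afterwards. For $N$ rounds the policy sees the same data as before, so it stays below $1/4$. The peak is now at $3/5$, so its regret is again linear.

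(ii) One instance uses the function $f^0$ of (6) in all rounds. The other uses $\min\{1-x,1/8\}$ up to round $N$ and $(1-x)/4$ afterwards, so $0$ is a peak in every round. With Bernoulli demands, the event $\{x_N\ge1/2\}$ has the same probability in both. Its failure costs $\Omega(T)$ in the first instance, and its occurrence costs $\Omega(T)$ in the second.

(iii) Use $\min\{1-x,\ 1/4+x/8\}$ up to round $N$, and let $\zeta=\mathbb Ex_N$. If $\zeta\le1/3$, keep this function. The policy then loses at least $N/24$ against $x=2/3$. If $\zeta>1/3$, switch to $1-x$. The policy then loses at least $(T-N)\zeta-N\zeta/8=\Omega(T)$ against $x=0$. $\square$

## 5. Dynamic Pricing with Markup Penalty

Following Jia et al. (2021), we now allow markups at a cost of $T^c$ each, where $c\in[0,1]$ is known. Let $\mathrm{Reg}_c$ denote the worst case of the regret plus $T^c\,\mathbb E\nu$.

Under fixed demand, $O(\log T)$ markups suffice for near-optimal regret, so penalties with $c\le2/3$ do not affect the exponent. Under seasonality, every $c>0$ raises it. The resulting exponent is the one that Dekel et al. (2014) found for adversarial bandits with switching costs.

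**Theorem 4.** *The minimum of $\mathrm{Reg}_c(\mathcal A,\mathcal S)$ over all policies $\mathcal A$ is $\tilde\Theta(T^{(2+c)/3})$.*

*Proof.* For the upper bound, let $K=\lceil T^{(1-c)/3}\rceil$ and run successive elimination on the multiples of $1/K$. A *sweep* plays each surviving discount once, in increasing cyclic order from a uniformly random start. It uses at most two markups. In a sweep, the reward of a surviving $x$ has conditional mean $\bar af(x)$, where $\bar a\ge1/2$ is the average of $a_t$ over that sweep.

After sweep $i$, remove each discount whose total reward trails the leader's by more than $2\sqrt{6i\log T}$. After $K^2$ sweeps, commit to any survivor. By Azuma's inequality, with probability $1-O(1/T)$ the best grid point always survives, and all survivors of sweep $i$ are within $O(\sqrt{\log T/i})$ of it in value. The total cost is
$$\tilde O\big(K^2+T/K+K^2T^c\big)=\tilde O\big(T^{(2+c)/3}\big).$$

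For the lower bound, suppose $\mathrm{Reg}_c(\mathcal A,\mathcal S)\le T^{(2+c)/3}$. Let $\varepsilon=T^{-(1-c)/3}/(40n^{3/2})$ and
$$f^\theta(x)=\tfrac12\min\{1-x,\tfrac12\}\,\exp\big((2\theta-1)\,\varepsilon\min\{x,\tfrac12\}\big).$$
Define $a_t$ and $H$ as in Section 4.2, using this $f^0$, and let $\varphi(x)=16\sqrt n\,\varepsilon\min\{x,1/2\}$. For bounded $z$, the simulation is now exact at every discount.

Unbounded $z$ has probability at most $1/T$, so $\mathbb E_0\nu\le T^{2(1-c)/3}+1$. Lemma 5 with $\beta=8\sqrt n\,\varepsilon$ gives $d_{\mathrm{TV}}\le\sqrt5/10<1/4$.

Let $A$ be the event that $x_t\ge1/4$ in at least half of the rounds. Its occurrence costs $\Omega(\varepsilon T)$ under $f^0$, and its failure costs $\Omega(\varepsilon T)$ under $f^1$. Hence some instance has regret $\Omega(\varepsilon T)=\tilde\Omega(T^{(2+c)/3})$. $\square$

## 6. Conclusion

Stationary demand is not needed for learning with markdowns. For Lipschitz unimodal curves without plateaus, a markdown policy can match the clairvoyant's average revenue whenever the clairvoyant would herself only mark down. The optimal rate is logarithmic, and our upper bounds are asymptotic statements with large constants. For practice, the lower bounds carry the main message: fast learning requires markups, information about the season, or a limit on how quickly demand changes.

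Three questions remain open.

1. Our upper and lower bounds differ by $(\log\log T)^{3/2}$ on $\mathcal F_\kappa$ and by $(\log\log T)^3$ on $\mathcal S$. What are the exact orders?
2. Which exponent of $\log T$ is optimal when the changing curves are smooth and strongly concave?
3. What must the seller know about total seasonal traffic in order to obtain similar guarantees with finite inventory?
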